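# Exact Iteration Complexity of the Ball Proximal Point Method under Relaxed Broximal Alignment

Claude

*Autonomous unpublished manuscript*

## Abstract

The Ball Proximal Point Method (BPM) repeatedly minimizes an objective over a ball around the current iterate. Gruntkowska et al. (2026) proved that, under two conditions jointly called Broximal Alignment at radius $t$, it globally minimizes a non-convex function in about $9D^2/t^2$ steps, where $D$ is the initial distance to a minimizer. We show that, for objectives with convex domain, the second condition is redundant and the first can be relaxed by an arbitrary slack $\delta\ge0$. For every radius $T\ge(1+1/\sqrt2)t$ with $2\delta<T<D$, and under any tie-breaking, the worst-case number of steps is exactly
$$1+\left\lceil\frac{D^2-T^2}{T(T-2\delta)}\right\rceil .$$
For $\delta=0$ this is the bound $\lceil D^2/T^2\rceil$ known for convex functions, and it is attained in the plane. In that case the leading constant $1$ persists for every $T>t$. At $T=t$ the optimal constant jumps to $9/2$, or to $4$ under farthest-point tie-breaking. The bound with constant $9/2$ needs no assumption on the domain.

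## 1. Introduction

Global guarantees for non-convex optimization usually require every local minimum to be global. Ball oracles offer a way around this requirement, since minimizing over a ball steps over any sufficiently narrow basin. This paper asks how much structure is needed for such steps to reach a global minimizer, and exactly how many steps it takes.

### 1.1. Ball Proximal Point Method

Throughout, $f:\mathbb R^d\to\mathbb R\cup\{+\infty\}$ is proper and closed, and its set of minimizers $\mathcal X_f$ is nonempty. Write $\mathcal B(x,t)$ for the closed Euclidean ball. Starting from $x_0\in\operatorname{dom}f$, BPM iterates
$$x_{k+1}\in\operatorname{brox}_f^{t_k}(x_k),\qquad \operatorname{brox}_f^t(x):=\operatorname*{arg\,min}_{z\in\mathcal B(x,t)}f(z).$$
Let $N$ be the first index with $x_N\in\mathcal X_f$. Our results transfer to any norm $\|x\|_{\mathbf X}=\sqrt{x^\top\mathbf Xx}$, $\mathbf X\succ0$, by the substitution $x\mapsto\mathbf X^{1/2}x$.

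Call $(x,u)$ a *nonterminal $t$-step* if $x\in\operatorname{dom}f$, the ball $\mathcal B(x,t)$ misses $\mathcal X_f$, and $u\in\operatorname{brox}^t_f(x)$. Gruntkowska et al. (2026) define Broximal Alignment by two conditions.

- **(A1)** There is $x_\star\in\mathcal X_f$ such that $\langle x-u,x_\star-u\rangle\le0$ for every nonterminal $t$-step $(x,u)$.
- **(A2)** If $x\in\operatorname{dom}f$ and $\operatorname{brox}_f^t(x)=\{x\}$, then $x\in\mathcal X_f$.

Put $D:=\|x_0-x_\star\|$. Call a run *non-idle* if $x_{k+1}\ne x_k$ for all $k<N$. Their Theorem 4.1 shows that non-idle runs with $t_k\equiv t$ satisfy
$$N\le3\left\lceil 3D^2/t^2\right\rceil. \tag{1}$$

### 1.2. Limitations of the Existing Guarantee

The bound (1) is about nine times the convex bound $\lceil D^2/t^2\rceil$, and it comes with no lower bound. It tolerates no violation of (A1), and it restricts tie-breaking. It also requires BPM to use the very radius at which alignment is assumed. Indeed, Gruntkowska et al. (2026, Appendix D) show that (A1) can be lost when the radius grows.

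## 2. Contributions

▷ **Weaker assumptions.** When $\operatorname{dom}f$ is convex, for instance when $f$ is finite-valued, we drop (A2) and relax (A1). We also allow variable radii and arbitrary tie-breaking. The resulting class contains functions that violate (A1) at every radius and in every geometry $\mathbf X$.

▷ **The exact iteration count.** We determine the worst case of BPM on this class once the radius exceeds both $2\delta$ and $(1+1/\sqrt2)t$ (Theorems 4.1 and 5.2). Under (A1), any enlargement of the radius, however small, already lowers the leading constant to $1$ (Theorem 4.2).

▷ **Optimal constants at the original radius.** Under exactly the hypotheses of (1), we replace $9$ by $9/2$ and show that this is optimal (Theorems 4.3 and 5.3).

| Hypothesis | Radius | Ties | Bound on $N$ | Tightness |
|---|---|---|---|---|
| (A1), (A2); prior work | $t$ | non-idle | $3\lceil3D^2/t^2\rceil$ | not tight |
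| (A1), (A2) | $t$ | non-idle | $\lceil\frac92D^2/t^2\rceil$ | leading term, $d=3$ |
| (A1), convex domain | $t$ | farthest | $\lceil4D^2/t^2\rceil$ | leading term, $d=2$ |
| (A1), convex domain | $T>t$ | any | $\lceil\frac{D^2}{T^2}+\frac{t^4}{4T^2(T-t)^2}\rceil$ | leading term, $d=2$ |
| slack $\delta$, convex domain | $T\ge(1+\frac1{\sqrt2})t$, $2\delta<T<D$ | any | $1+\lceil\frac{D^2-T^2}{T(T-2\delta)}\rceil$ | exact |

Section 3 introduces the relaxed condition, and Section 4 states the convergence theorems. Section 5 gives examples and lower bounds. Sections 6 and 7 discuss consequences and open questions. The proofs are in the Appendix.

## 3. Alignment Beyond a Single Radius

The exact ball iteration appears in Carmon et al. (2020). Gruntkowska et al. (2025) proved that it terminates on convex functions once $\sum_k t_k^2\ge D^2$. They also treated ball-convex functions, which are defined through a subgradient-type inequality on function values. For convex objectives, Richtárik and Li (2026) showed that the quadratic count is asymptotically sharp as the dimension grows, but improves to $O_d(1+D/t)$ in fixed dimension. The convex theory has also been extended to Hadamard manifolds (Babu et al., 2026) and to inexact steps (Abdikarimova et al., 2026). To our knowledge, (1) remains the best bound under Broximal Alignment.

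### 3.1. The Relaxed Condition

**Definition 3.1.** Let $t>0$ and $\delta\ge0$. The function $f$ is *$(t,\delta)$-aligned* at $x_\star\in\mathcal X_f$ if every nonterminal $t$-step $(x,u)$ satisfies
$$\langle x-u,x_\star-u\rangle\le\delta\|x-u\|. \tag{2}$$

The case $\delta=0$ is (A1), which places $x_\star$ in a half-space determined by the step. Condition (2) lets $x_\star$ miss that half-space by a distance $\delta$. The relaxation is analogous to cohypomonotonicity for the proximal point method, where a large stepsize likewise compensates for a violated inequality (Combettes and Pennanen, 2004; Gorbunov et al., 2023).

**Proposition 3.2.** Let $\operatorname{dom}f$ be convex and let $f$ be $(t,\delta)$-aligned at $x_\star$.

1. $f$ is $(T,\delta)$-aligned at $x_\star$ for every $T\ge t$.
2. Suppose that $\delta=0$, $x\in\operatorname{dom}f\setminus\mathcal X_f$ and $x\in\operatorname{brox}^t_f(x)$. Then $\operatorname{brox}_f^t(x)$ contains a point at distance exactly $t$ from $x$. In particular, (A1) implies (A2).

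Some assumption on the domain is needed: both conclusions fail for the five-point example of Gruntkowska et al. (2026, Appendix D).

### 3.2. Why a Larger Ball Helps

Under (A1), a step of length $s$ reduces the squared distance to $x_\star$ by at least $s^2$. For convex functions, nonterminal steps have full length. Without convexity they can be short, and this causes the loss in (1).

A minimizer $u$ over a ball of radius $T>t$ also minimizes $f$ over *every* ball of radius $t$ that contains $u$ and lies inside the larger one. Each such ball supplies an alignment inequality. A short step leaves room for many of them, and together they force the step to have a substantial component toward $x_\star$. Lemma A.2 shows how this gain in direction offsets the loss in length.

## 4. Convergence Theory

Write $r_k:=\|x_k-x_\star\|$ and $\lambda:=1+1/\sqrt2$.

**Theorem 4.1.** Let $\operatorname{dom}f$ be convex and let $f$ be $(t,\delta)$-aligned at $x_\star$. Run BPM with arbitrary tie-breaking and with radii satisfying $t_k\ge\lambda t$ and $t_k>2\delta$.

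1. If $x_{k+2}\notin\mathcal X_f$, then $r_{k+1}^2\le r_k^2-t_k(t_k-2\delta)$.
2. If $K\ge1$ and $t_{K-1}^2+\sum_{k=0}^{K-2}t_k(t_k-2\delta)\ge D^2$, then $x_K\in\mathcal X_f$.
3. If $t_k\equiv T<D$, then
$$N\le N_\star:=1+\left\lceil\frac{D^2-T^2}{T(T-2\delta)}\right\rceil .$$

For $\delta=0$, part 2 is the convex criterion $\sum_{k<K}t_k^2\ge D^2$, and $N_\star=\lceil D^2/T^2\rceil$. Radii closer to $t$ cost only an additive term that does not depend on $D$.

**Theorem 4.2.** Let $\operatorname{dom}f$ be convex and let (A1) hold at radius $t$. Run BPM with arbitrary tie-breaking and radii $t_k\ge T>t$. Then $x_K\in\mathcal X_f$ whenever
$$\sum_{k=0}^{K-1}t_k^2\ge D^2+\frac{t^4}{4(T-t)^2}.$$

By Proposition 3.2, the radii at which such a function satisfies (A1) form a half-line. Theorem 4.2 gives leading constant $1$ at all of them except the smallest, if there is one. The next theorem covers that radius, as well as non-convex domains.

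**Theorem 4.3.** Let (A1) and (A2) hold at radius $t$, and let $t_k\equiv t$.

1. Every non-idle run satisfies $N\le\lceil\frac92D^2/t^2\rceil$.
2. If $\operatorname{dom}f$ is convex and $x_{k+1}$ is always a point of $\operatorname{brox}_f^t(x_k)$ farthest from $x_k$, then $N\le\lceil4D^2/t^2\rceil$.

## 5. Scope and Sharpness

### 5.1. Examples

Call a continuous $h:\mathbb R^d\to\mathbb R$ *ray-increasing from $m$* if it increases strictly along every ray leaving $m$. This is a strict form of star quasiconvexity (Khanh and Lara, 2025). It includes all finite convex functions with unique minimizer $m$.

**Proposition 5.1.** Let $f=\min_{1\le j\le n}h_j$, where $h_j$ is ray-increasing from $m_j$, and let $x_\star\in\mathcal X_f$. Then $f$ is $(t,\delta)$-aligned at $x_\star$ for every $t>0$, with $\delta=\max_j\|m_j-x_\star\|$.

**Example 1 (the slack enlarges the class).** The function
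$$f(z)=\min\{\|z\|,\ 2+|z_2-1|-e^{-|z_1|}\},\qquad z\in\mathbb R^2,$$
is $(t,1)$-aligned at $0$ for every $t$. Hence Theorem 4.1 applies with any $T>2$. Yet $f$ violates (A1) for every radius and every $\mathbf X$ (Appendix C.1).

**Example 2 (steps that do not move away).** Suppose that $\operatorname{dom}f$ is convex and that nonterminal $t$-steps merely satisfy $\|u-x_\star\|\le\|x-x_\star\|$. Then
$$2\langle x-u,x_\star-u\rangle\le\|x-u\|^2\le t\|x-u\|,$$
so (2) holds with $\delta=t/2$. This hypothesis asks for no progress at radius $t$. Nevertheless, BPM with radius $2t$ satisfies $N\le\lceil D^2/(2t^2)\rceil$.

### 5.2. Matching Lower Bounds

The count in Theorem 4.1 cannot be reduced by even one step.

**Theorem 5.2.** Let $D>T>2\delta\ge0$. There is a locally Lipschitz $f:\mathbb R^d\to\mathbb R$ with a unique minimizer $x_\star$ such that

- $f$ is $(t,\delta)$-aligned at $x_\star$ for every $t>0$;
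- from some $x_0$ with $\|x_0-x_\star\|=D$, BPM with radius $T$ meets no ties and has $N=N_\star$.

One can take $d=2$ if $\delta=0$, and $d=N_\star$ otherwise. If instead $0<T\le2\delta$ and $D>T$, then $N$ can be made arbitrarily large by increasing $d$.

Thus the fixed-dimension linear bound of Richtárik and Li (2026) does not extend to aligned functions. The factor $\lambda$ is also optimal.

**Example 3 (the threshold $\lambda$).** Let $t<T<\lambda t$, so that $2T-t<\sqrt2\,T$. Choose $a>T$ and $\varepsilon\in(0,t)$ such that $D:=a+T-t+\varepsilon<\sqrt2\,T$. On $\mathbb R$, set $f(a)=a-t$ and $f(x)=|x|$ for $x\ne a$.

A nonterminal $t$-step from $y$ either moves a distance $t$ toward $0$ or ends at $a$, and the latter requires $y\ge a$. So (A1) holds. With radius $T$, however, the iterates begin $D,\ a,\ a-T\neq0$. Hence $N\ge3>\lceil D^2/T^2\rceil$.

The larger constants of Theorem 4.3 are unavoidable, even for Lipschitz functions.

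**Theorem 5.3.** For each $\varepsilon\in(0,1)$ there are $c,\rho>0$ such that the following hold whenever $D\ge\rho T$. In both cases $f$ is Lipschitz, satisfies (A1) and (A2) at radius $t$, and has a unique minimizer, at distance $D$ from $x_0$.

1. If $0\le T-t\le cT^2/D$, there are such $f$ and $x_0$ in $\mathbb R^2$ for which every run with radius $T$ has $N\ge(4-\varepsilon)D^2/T^2$.
2. If $T=t$, there are such $f$ and $x_0$ in $\mathbb R^3$ for which some non-idle run has $N\ge(\frac92-\varepsilon)D^2/t^2$.

Taking $D=cT^2/(T-t)$ in part 1 shows that the additive term in Theorem 4.2 has the right order as $T\downarrow t$.

### 5.3. Changing the Geometry

For finite-valued objectives, the geometry used by the algorithm need not match that of the assumption either.

**Proposition 5.4.** Let $f:\mathbb R^d\to\mathbb R$ satisfy (A1) at radius $t$ in the Euclidean geometry, and let $0\prec m\mathbf I\preceq\mathbf X\preceq M\mathbf I$. Then $f$ satisfies (A1) in the geometry of $\mathbf X$, with the same $x_\star$, at every radius $T\ge Mt/\sqrt m$.

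## 6. Practical Considerations

Theorem 4.1 needs only upper estimates of $t$ and $\delta$. It also accepts any ball minimizer, which matters because a subproblem solver typically returns one solution and cannot search for the farthest.

Our bounds count exact oracle calls. Minimizing a non-convex function over a ball is hard in general, and larger balls can be more expensive. Under (A1), Theorem 4.2 limits the enlargement that is needed: any fixed relative increase of the radius gives the optimal leading constant.

## 7. Summary and Outlook

On a convex domain, alignment at one radius controls BPM at all larger radii. This makes (A2) unnecessary, accommodates an arbitrary slack in (A1), and yields the exact worst-case iteration count.

We leave three cases open:

- the worst case in fixed dimension when $\delta>0$;
- the range $t<T<\lambda t$ when $\delta>0$;
- the farthest-point rule on non-convex domains, where our results place the optimal constant between $4$ and $9/2$.

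# Appendix

## A. Facts and Lemmas

Since $f$ is closed, $\mathcal X_f$ is closed and every ball subproblem has a solution. If $x_K\notin\mathcal X_f$, then steps $0,\dots,K-1$ are nonterminal, so $r_k>t_k$ for all $k<K$.

The first lemma rests on nested balls. Abdikarimova et al. (2026) use the same inclusion to compare function values in the convex case.

**Lemma A.1.** Let $T\ge t$ and let $(x,u)$ be a nonterminal $T$-step. If $y\in\operatorname{dom}f$, $\|y-x\|\le T-t$ and $\|y-u\|\le t$, then $(y,u)$ is a nonterminal $t$-step.

*Proof.* We have $u\in\mathcal B(y,t)\subseteq\mathcal B(x,T)$. ∎

*Proof of Proposition 3.2.* For part 1, let $(x,u)$ be a nonterminal $T$-step. Lemma A.1 applies to $y=u+\frac tT(x-u)\in\operatorname{dom}f$. Multiply (2) for $(y,u)$ by $T/t$.

For part 2, the hypotheses give $\operatorname{dist}(x,\mathcal X_f)>t$. Let $y_\varepsilon=x+\varepsilon(x_\star-x)\in\operatorname{dom}f$. For small $\varepsilon>0$, the ball $\mathcal B(y_\varepsilon,t)$ contains $x$ and misses $\mathcal X_f$. Since $\langle y_\varepsilon-x,x_\star-x\rangle>0$, (A1) shows that $x$ does not minimize $f$ over this ball. So the ball contains a point $z_\varepsilon$ with $f(z_\varepsilon)<f(x)$. Because $x\in\operatorname{brox}_f^t(x)$,
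$$t<\|z_\varepsilon-x\|\le t+\varepsilon\|x_\star-x\|.$$
Any cluster point $z$ as $\varepsilon\downarrow0$ has $\|z-x\|=t$. By closedness $f(z)\le f(x)$, so $z\in\operatorname{brox}^t_f(x)$. ∎

The next lemma is the main estimate.

**Lemma A.2.** Let $\operatorname{dom}f$ be convex and let $f$ be $(t,\delta)$-aligned at $x_\star$, with $\delta\le t$. Let $(x,u)$ be a nonterminal $T$-step, where $T=t+\tau$ and $\tau>0$. Suppose that $r:=\|u-x_\star\|>t$, and put $p=\sqrt{r^2-\delta^2}$. Then
$$\|x-x_\star\|^2\ge\min\left\{(p+\tau)^2,\ r^2+T(T-2\delta)\right\}.$$

*Proof.* Translate so that $u=0$. Define
$$\psi(y)=\langle y,x_\star\rangle-\delta\|y\|,\qquad H=\{y\in\operatorname{dom}f:\ \|y\|\le t,\ \psi(y)\ge0\}.$$
The function $\psi$ is concave and positively homogeneous, so $H$ is convex. We have $\psi(x_\star)=r(r-\delta)>0$, and $\psi(x)\le0$ by Proposition 3.2. We claim that
$$\|x-y\|\ge\tau\qquad\text{for all }y\in H. \tag{3}$$
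If $\psi(y)>0$, then $(y,u)$ violates (2), so Lemma A.1 gives $\|x-y\|>\tau$. Any other $y\in H$ is the limit of the points $(1-\varepsilon)y+\varepsilon tx_\star/r\in H$, at which $\psi>0$. This proves (3).

Choose $w$ on the segment $[x,x_\star]$ with $\psi(w)=0$. Then $w\in\operatorname{dom}f$ and $w\neq x_\star$.

**Case 1: $\|w\|\le t$.** Here $w\in H$, and $\|w-x_\star\|^2=\|w\|^2-2\delta\|w\|+r^2\ge p^2$. By (3),
$$\|x-x_\star\|=\|x-w\|+\|w-x_\star\|\ge\tau+p.$$

**Case 2: $\|w\|>t$.** Let $e=w/\|w\|$. Since $\langle e,x_\star\rangle=\delta$, we can write $x_\star=\delta e-pe'$ with a unit vector $e'\perp e$. Also, $x=w+s(w-x_\star)$ for some $s\ge0$. Therefore
$$x=(t+a)e+he',\qquad a=\|w\|-t+s(\|w\|-\delta)\ge0,\qquad h=sp\ge0.$$
The point $te\in[0,w]$ lies in $H$. So (3) gives $a^2+h^2\ge\tau^2$, and hence $a+h\ge\tau$. Put $b=t-\delta$, and note that $0\le b\le r-\delta\le p$. Then
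$$\|x-x_\star\|^2=(a+b)^2+(h+p)^2\ge\tau^2+2b(a+h)+b^2+p^2\ge(\tau+b)^2+p^2.$$
The last expression equals $r^2+T(T-2\delta)$. ∎

Two elementary facts underlie our constructions. The first adapts the argument of Gruntkowska et al. (2026) for strictly quasiconvex functions.

**Lemma A.3.**

1. If $h$ is ray-increasing from $m$ and $u\in\operatorname{brox}^t_h(x)$, then $\langle x-u,m-u\rangle\le0$.
2. If $f=\min_jh_j$, $u\in\operatorname{brox}^t_f(x)$ and $f(u)=h_j(u)$, then $u\in\operatorname{brox}^t_{h_j}(x)$.

*Proof.* If part 1 failed, a small move from $u$ toward $m$ would reduce both $h$ and the distance to $x$. For part 2, $h_j(u)=f(u)\le f(z)\le h_j(z)$ for all $z\in\mathcal B(x,t)$. ∎

## B. Proofs for Section 4

### B.1. Proof of Theorem 4.1

By Proposition 3.2 we may replace $t$ by $\max\{t,\delta\}$. The condition $t_k\ge\lambda t$ survives because $t_k>2\delta\ge\lambda\delta$. So assume that $\delta\le t$.

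Suppose that $x_{k+2}\notin\mathcal X_f$. Then $r:=r_{k+1}>t_{k+1}\ge\lambda t$, and Lemma A.2 applies to $(x_k,x_{k+1})$ with $T=t_k$. With $b=t-\delta$, we have $\tau\ge t/\sqrt2$ and $p-b\ge r-t\ge t/\sqrt2$. Consequently,
$$(p+\tau)^2-\big[r^2+T(T-2\delta)\big]=2\tau(p-b)-b^2\ge t^2-b^2\ge0.$$
The minimum in Lemma A.2 is therefore its second entry, which proves part 1.

If $x_K\notin\mathcal X_f$, sum part 1 over $k\le K-2$ and use $r_{K-1}>t_{K-1}$ to get
$$D^2>t_{K-1}^2+\sum_{k=0}^{K-2}t_k(t_k-2\delta).$$
This proves part 2. Part 3 follows by taking $K=N_\star$. ∎

### B.2. Proof of Theorem 4.2

Let $\tau=T-t$, $c=T^2/(2\tau)$ and $\Phi(r)=r^2-(c-r)_+^2$, so that $\Phi'(r)=2\max\{r,c\}$. Suppose that $x_K\notin\mathcal X_f$, and let $k\le K-2$. Then $r_{k+1}>T>t$, and Lemma A.2 gives
$$r_k^2\ge r_{k+1}^2+t_k^2\qquad\text{or}\qquad r_k\ge r_{k+1}+t_k-t.$$
In the first case, $\Phi(r_k)-\Phi(r_{k+1})\ge r_k^2-r_{k+1}^2\ge t_k^2$. In the second,
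$$\Phi(r_k)-\Phi(r_{k+1})\ge\int_0^{t_k-t}\Phi'(r_{k+1}+s)\,ds\ge2c\tau+\int_\tau^{t_k-t}2(t+s)\,ds=t_k^2.$$
Summing, and using $r_{K-1}>t_{K-1}\ge T$, we obtain
$$D^2\ge\Phi(r_0)>\sum_{k=0}^{K-1}t_k^2-(c-T)_+^2.$$
Since $c-T=(t^2-\tau^2)/(2\tau)\le t^2/(2\tau)$, this contradicts the hypothesis on the radii. ∎

### B.3. Proof of Theorem 4.3

The case $D=0$ is trivial. Suppose that $K\ge1$ and $x_K\notin\mathcal X_f$, and let $s_k=\|x_{k+1}-x_k\|$. For $k<K$, (A1) gives $r_{k+1}^2\le r_k^2-s_k^2$. Hence
$$D^2>t^2+\sum_{k=0}^{K-2}s_k^2. \tag{4}$$
Call an index $k<K$ *flat* if $f(x_{k+1})=f(x_k)$. We use two observations from Gruntkowska et al. (2026).

- If $k\ge1$ is not flat, then $x_{k+1}\notin\mathcal B(x_{k-1},t)$, so $s_{k-1}+s_k>t$.
- Indices $k$ and $k+1$ cannot both be flat. Otherwise $x_k\in\operatorname{brox}_f^t(x_{k+1})$, so (A1) gives $r_k\le r_{k+1}$, contradicting $s_k>0$.

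Cut the list $0,\dots,K-2$ immediately before each flat index. Every block, except possibly the first and last, has length at least two. A block of length at least two splits into pairs and triples of consecutive indices.

A pair of step lengths has $a+b>t$, so $a^2+b^2\ge t^2/2$. A triple has $a+2b+c>2t$, so Cauchy–Schwarz gives $a^2+b^2+c^2\ge2t^2/3$. In both cases the average is at least $2t^2/9$, and at most two indices are left over. By (4),
$$D^2/t^2>1+\tfrac29(K-3)>\tfrac29K,$$
which proves part 1.

In part 2, Proposition 3.2 shows that every flat index has $s_k=t$. So $s_{k-1}+s_k\ge t$ for all $1\le k<K$. Pairing consecutive indices in (4) gives $D^2/t^2>1+(K-2)/4>K/4$. ∎

## C. Proofs for Section 5

### C.1. Proposition 5.1 and Example 1

Let $u\in\operatorname{brox}^t_f(x)$ and $f(u)=h_j(u)$. By Lemma A.3,
$$\langle x-u,x_\star-u\rangle\le\langle x-u,x_\star-m_j\rangle\le\delta\|x-u\|,$$
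which proves Proposition 5.1.

In Example 1, the two branches are ray-increasing from $(0,0)$ and $(0,1)$, and $\mathcal X_f=\{0\}$. So $f$ is $(t,1)$-aligned.

Now fix $\mathbf X$ and a radius. Choose the center $x$ so that the highest point of the $\mathbf X$-ball is $(a,\frac12)$. For large $a$, we have $f(z)=3-z_2-e^{-z_1}$ on this ball. As $a\to\infty$, any ball minimizer $u$ has $u_1\to\infty$ and $u_2\to\frac12$. The optimality condition gives $\mathbf X(x-u)=\kappa\,(e^{-u_1},-1)$ with $\kappa>0$. Therefore, for large $a$,
$$\langle\mathbf X(x-u),0-u\rangle=\kappa\,(u_2-u_1e^{-u_1})>0,$$
and (A1) fails. ∎

### C.2. Proof of Theorem 5.2

Scale so that $T=1$. If $\delta<\frac12$, let $n=N_\star-1$. For the last assertion it suffices to treat $\delta=\frac12$, and there we let $n\ge1$ be arbitrary. Set $r_j^2=D^2-j(1-2\delta)$. Then $r_j>1$ for $j<n$, and $r_n>0$.

**The trajectory.** Take $\|x_0\|=D$. For $1\le j\le n$, given a unit vector $e_j\perp x_{j-1}$, define
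$$\nu_j=\frac{1-\delta}{r_{j-1}^2}\,x_{j-1}+\sqrt{1-\frac{(1-\delta)^2}{r_{j-1}^2}}\;e_j,\qquad x_j=x_{j-1}-\nu_j,\qquad m_j=-\delta\nu_j.$$
By induction, $\|\nu_j\|=1$, $\langle\nu_j,x_j\rangle=-\delta$ and $\|x_j\|=r_j$. The segment $S_j=[m_j,x_j]$ is orthogonal to $\nu_j$, so it lies in the tangent hyperplane of $\mathcal B(x_{j-1},1)$ at $x_j$. We now choose the $e_j$ so that
$$\operatorname{dist}(x_k,S_j)>1\qquad\text{whenever }k+2\le j\le n. \tag{5}$$

*Case $\delta=0$.* Work in $\mathbb R^2$ and always turn counterclockwise, which gives a spiral of Theodorus traversed inward. The angle from $x_i$ to $x_{i+1}$ is
$$\omega_i=\arcsin(1/r_i)\le\frac{\pi}{2r_i}\le\pi(r_i-r_{i+1}).$$
If $r_j<r_k-1$, then (5) is clear. Otherwise the angle from $x_k$ to $x_j$ is $\sum_{i=k}^{j-1}\omega_i\in(\omega_k,\pi]$. All points of $\mathcal B(x_k,1)$ are nonzero and make an angle of at most $\omega_k$ with $x_k$. So this ball misses $S_j=[0,x_j]$.

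*Case $\delta>0$.* As in classical lower bounds (Nemirovski and Yudin, 1983), use a new direction at each step: take $x_0/D,e_1,\dots,e_n$ orthonormal in $\mathbb R^{n+1}$. The coefficient of $x_{i-1}$ in $x_i$ is $(r_i^2-\delta)/r_{i-1}^2$. Hence
$$\langle x_k,x_{j-1}\rangle=\kappa r_{j-1}^2,\qquad\kappa=\prod_{i=k+1}^{j-1}\left(1-\frac{\delta}{r_i^2}\right)\in(0,1).$$
For $z\in S_j\subset\operatorname{span}\{x_{j-1},e_j\}$, this gives $\langle z,x_k\rangle=\kappa\langle z,x_{j-1}\rangle$. Thus
$$\|z-x_k\|^2=\kappa\left(\|z-x_{j-1}\|^2+r_k^2-r_{j-1}^2\right)+(1-\kappa)\left(\|z\|^2+r_k^2\right)>1.$$

**The objective.** Let $V=D^3+1$ and let $M>4$ be large. Define
$$h_j(z)=\big(\|z-m_j\|-\|x_j-m_j\|\big)^3+M\operatorname{dist}(z,S_j)\quad(1\le j\le n),\qquad h_{n+1}(z)=M\|z\|,$$
and put $f=\min_{1\le j\le n+1}(h_j-jV)$. This function is locally Lipschitz.

For $j\le n$, we have $\|x_j-m_j\|^2=r_j^2-\delta^2\le D^2$, so $h_j\ge-D^3$. Therefore $0$ is the unique minimizer of $f$. The function $\operatorname{dist}(\cdot,S_j)$ is convex and minimized at $m_j$, so $h_j$ is ray-increasing from $m_j$. Since $\|m_j\|=\delta$, Proposition 5.1 shows that $f$ is $(t,\delta)$-aligned for every $t$.

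Fix $k<n$ and $z\in\mathcal B(x_k,1)$, and let $q=\|z-x_{k+1}\|\le2$. Expanding $\|z-x_k\|^2\le1$ gives
$$\operatorname{dist}(z,S_{k+1})\ge\langle\nu_{k+1},z-x_{k+1}\rangle\ge q^2/2.$$
So $h_{k+1}(z)\ge q^2(M/2-q)$, which is positive unless $z=x_{k+1}$. On this ball, branch $k+1$ therefore has minimum $-(k+1)V$, attained only at $x_{k+1}$.

Branches $j\le k$ are at least $-kV-D^3>-(k+1)V$. Branches $j\ge k+2$ are positive on the ball once $M$ is large, by (5) and $r_k>1$. Hence $\operatorname{brox}^1_f(x_k)=\{x_{k+1}\}$.

Since $x_n\ne0$, we get $N\ge n+1$. If $\delta<\frac12$, then $r_n\le1$, so $N=n+1=N_\star$. ∎

### C.3. Proof of Theorem 5.3

We place narrow wells along a spiral so that BPM takes short steps. Each well is paired with a cylindrical region of lower values, which attracts any step that would otherwise be misaligned.

Scale so that $T=1$, and write $t=1-\tau$. Fix $\eta\in(0,\frac1{10})$ and put $\sigma=1+2\eta$. Assume that $0\le\tau\le\eta/(8D)$, with $\tau=0$ in part 2.

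**Step 1: an aligned well.** For $p$ with $r=\|p\|\ge3$, let $e=p/r$ and
$$C_p=\{z:\ |\langle z,e\rangle|\le r-t,\ \ \|z-\langle z,e\rangle e\|\le1+\eta\}.$$
Let $\gamma_p$ be the norm with unit ball $C_p$. Choose $L$ such that $L\|z-p\|>\gamma_p(z)-1$ whenever $\|z-p\|\ge\eta$, and set
$$h_p(z)=\min\{\gamma_p(z)-1,\ L\|z-p\|\}.$$
Then $h_p(p)=0$, $\{h_p\le0\}=C_p\cup\{p\}$ and $\{h_p<0\}=\operatorname{int}C_p$. The minimum of $h_p$ is $-1$, attained only at $0$. We claim that
$$\langle y-u,u\rangle\ge0\qquad\text{for all }y\text{ and all }u\in\operatorname{brox}^t_{h_p}(y). \tag{6}$$

If the first branch is active at $u$, this follows from Lemma A.3. Otherwise $\|u-p\|<\eta$, and $u$ is the point of $\mathcal B(y,t)$ nearest to $p$. Thus $u=p+\theta(y-p)$ for some $\theta\in[0,1]$, and $\|y-p\|<1+\eta$.

If $\langle y-p,e\rangle<0$, then $y-te\in\operatorname{int}C_p$. This would give $h_p(y-te)<0\le h_p(u)$, contradicting the minimality of $u$. So $\langle y-p,p\rangle\ge0$, and
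$$\langle y-u,u\rangle=(1-\theta)\left(\langle y-p,p\rangle+\theta\|y-p\|^2\right)\ge0.$$

**Step 2: a planar template.** Define points $\xi_k=(\alpha_k,\beta_k)$ and integer levels $v_k$, starting from $\xi_0=0$ and $v_0=0$.

- In part 1, let $\xi_k=(k\sigma/2,0)$ and $v_k=-k$.
- In part 2, the increments $\xi_{k+1}-\xi_k$ for $k=3m,3m+1,3m+2$ have lengths $\sigma/3,2\sigma/3,\sigma/3$ and common direction $(1,(-1)^m)/\sqrt2$. Let $v_{k+1}=v_k$ if $3\mid k$, and $v_{k+1}=v_k-1$ otherwise.

Put $s_k=\|\xi_{k+1}-\xi_k\|\in[\frac13,\frac45]$. In both parts, $0\le\beta_k\le2$ and $\frac15\le\alpha_{k+1}-\alpha_k\le\frac3{\sqrt2}s_k^2$. Moreover, for $k<j$,
$$v_j<v_{k+1}\ \Rightarrow\ \|\xi_j-\xi_k\|\ge\sigma,\qquad v_j=v_{k+1}\ \Rightarrow\ \|\xi_j-\xi_k\|^2=\sum_{i=k}^{j-1}s_i^2. \tag{7}$$
For the first implication, the path from $\xi_k$ to $\xi_j$ contains two consecutive parallel increments of total length $\sigma$, and all increments have nonnegative inner products. For the second, the path consists of one increment or of two orthogonal ones.

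**Step 3: winding the template.** Let $R\ge10$ be large, depending only on $\eta$, and let $D\ge R$. Put
$$r_k^2=D^2-\sum_{i<k}(s_i^2+\eta),$$
and let $n$ be the last index with $r_n^2\ge R^2$. For $k\le n$, define
$$q_k=\sqrt{r_k^2-\beta_k^2},\qquad\theta_k=\sum_{i<k}\frac{\alpha_{i+1}-\alpha_i}{r_i},\qquad x_k=(q_k\cos\theta_k,\ q_k\sin\theta_k,\ \beta_k).$$
In part 1, omit the third coordinate, which is zero. Then $\|x_k\|=r_k$ and
$$\|x_j-x_k\|^2=(q_j-q_k)^2+4q_jq_k\sin^2\frac{\theta_j-\theta_k}2+(\beta_j-\beta_k)^2. \tag{8}$$
We prove the following for all $0\le k<j\le n$:

- **(a)** $0<\|x_{k+1}-x_k\|<1$, and $\|x_j-x_k\|>1$ if $v_j<v_{k+1}$;
- **(b)** $\operatorname{dist}(x_k,C_{x_j})>1$.

*Nearby indices, $j-k\le40$.* All implied constants here are absolute. For $k\le i\le j$, both $r_i$ and $q_i$ equal $r_k+O(1/R)$. So (8) gives $\|x_j-x_k\|=\|\xi_j-\xi_k\|+O(1/R)$, and (a) follows from (7) and the bounds on $s_k$. Next, set
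$$\zeta=\frac{\langle x_k-x_j,x_j\rangle}{r_j}=\frac{r_k^2-r_j^2-\|x_k-x_j\|^2}{2r_j}=O(1/R).$$
Along the axis of $C_{x_j}$, the point $x_k$ lies a distance $t+\zeta$ beyond the cylinder's end.

If $v_j=v_{k+1}$, then (7) shows that the last numerator is at least $\eta-O(1/R)\ge\eta/2$. Hence $\zeta\ge\eta/(4D)>\tau$, and $t+\zeta>1$.

If $v_j<v_{k+1}$, then $x_k$ is at distance at least $\sigma-O(1/R)$ from the axis. Since $\tau\le1/R$,
$$\operatorname{dist}(x_k,C_{x_j})^2\ge(1-O(1/R))^2+(\eta-O(1/R))^2>1.$$
This proves (b) for nearby indices.

*Distant indices, $j-k>40$.* Here $r_k^2-r_j^2>4$, so
$$(r_k-1)^2-(r_j-t)^2\ge4(1-1/R)-2\tau D>(1+\eta)^2.$$
Every point of $C_{x_j}$ therefore has norm less than $r_k-1$, which gives (b).

Claim (a) is clear if $r_k-r_j>1$. Otherwise $\sum_{i=k}^{j-1}s_i^2\le r_k^2-r_j^2\le2r_k$, and so
$$\frac{j-k}{5r_k}\le\theta_j-\theta_k\le3\sqrt2\,\frac{r_k}{r_j}\le\frac{3\pi}2.$$
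On $[0,3\pi/2]$ we have $2\sin(\theta/2)\ge\theta/4$. Also $q_j,q_k\ge r_k/2$. Thus (8) yields $\|x_j-x_k\|\ge(j-k)/40>1$.

**Step 4: the objective.** For large $M$, let $\phi(s)=\max\{s/2,Ms\}$ and
$$f=\min_{1\le j\le n}\left(v_j+\phi\circ h_{x_j}\right).$$
This function is Lipschitz and has the unique minimizer $0$. Since $\phi$ is strictly increasing, (6) and Lemma A.3 give (A1) at radius $t$. Proposition 3.2 then gives (A2).

Fix $k<n$ and consider the branches on $\mathcal B(x_k,1)$.

- Branch $k+1$ has minimum $v_{k+1}$, attained only at $x_{k+1}$, by (a) and (b).
- Branches with $v_j>v_{k+1}$ are at least $v_{k+1}+\frac12$.
- If $v_j<v_{k+1}$, then $h_{x_j}$ has a positive minimum on the ball, by (a) and (b). These branches exceed $v_{k+1}$ once $M$ is large.

In part 1 there are no other branches, so $\operatorname{brox}_f^1(x_k)=\{x_{k+1}\}$.

In part 2, a branch $j\in\{k,k+2\}$ may have $v_j=v_{k+1}$. The ball misses $\operatorname{int}C_{x_j}$, by (b) if $j=k+2$ and because $t=1$ if $j=k$. So that branch is at least $v_{k+1}$, and $x_{k+1}\in\operatorname{brox}^1_f(x_k)$. By (A2), the sequence $x_0,\dots,x_n$ extends to a non-idle run.

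In both parts,
$$N>n\ge\frac{D^2-R^2}{\mu}-3,$$
where $\mu$ is the average of $s_i^2+\eta$ over three consecutive indices. It equals $\sigma^2/4+\eta$ in part 1 and $2\sigma^2/9+\eta$ in part 2. To finish, choose $\eta$ small in terms of $\varepsilon$, set $c=\eta/8$, and take $\rho$ large compared with $R$. ∎

### C.4. Proof of Proposition 5.4

Let $(x,u)$ be a nonterminal $T$-step in the geometry of $\mathbf X$. We may assume that $u\ne x$. Put
$$E=\{z:\|z\|_{\mathbf X}\le T\},\qquad\theta=\frac{\|u-x\|_{\mathbf X}}T,\qquad p=\frac{u-x}\theta,\qquad\nu=\frac{\mathbf Xp}{\|\mathbf Xp\|}.$$
Then $\|\mathbf Xp\|\ge\sqrt m\,T\ge Mt$. If $p+w\in\mathcal B(p-t\nu,t)$, then $2t\langle\nu,w\rangle\le-\|w\|^2$, and so
$$\|p+w\|_{\mathbf X}^2\le T^2+\left(M-\|\mathbf Xp\|/t\right)\|w\|^2\le T^2.$$
Thus $\mathcal B(p-t\nu,t)\subseteq E$. Also $\mathcal B(0,t)\subseteq E$, because $\sqrt M\,t\le T$. By convexity, $\mathcal B(\theta(p-t\nu),t)\subseteq E$.

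Hence $y=u-\theta t\nu$ satisfies $u\in\mathcal B(y,t)\subseteq x+E$, and $(y,u)$ is a nonterminal Euclidean $t$-step. Now (A1) gives $\langle\nu,x_\star-u\rangle\ge0$. This is equivalent to $\langle\mathbf X(x-u),x_\star-u\rangle\le0$. ∎
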